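\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amssymb,amsmath}
\usepackage{mathtools}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proofoflemma}{Proof of Lemma}
\newtheorem{proofoftheorem}{Proof of Theorem}

\title{\LARGE \bf A Short Proof of Logarithmic Regret for a Decentralized Multi-Agent Bandit Policy with Option Unavailability Constraints and Arbitrary Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
This paper concerns a multi-armed bandit (MAB) problem in which agents travel on a graph of options and report their latest rewards to a changing set of neighbors. The main theorem of Pankayaraj, Maithripala and Berg states that their upper confidence bound (UCB) policy has logarithmic self regret under every communication protocol. Its proof depends on a self-normalized deviation inequality obtained by peeling. We prove the same logarithmic bound, with the same constants and for all values of the parameters, from Markov's inequality and one union bound. No concentration theorem is quoted. The original statement also contains an intermediate bound involving a communication factor. We show by an example that this bound is false as printed, and we prove it once the factor is corrected to count selections instead of time steps.
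\end{abstract}

\section{Introduction}

This paper studies a team of agents that collect random rewards from options placed at the vertices of a graph. An agent crosses at most one edge per time step and can sample only the option at its own vertex. It also learns the current rewards of some other agents, and the choice of these agents may depend on the entire past. The reward distributions may change with time, as long as one option stays better than the others by a fixed margin.

The reward lost by sampling inferior options is the \textit{regret}. For one agent and independent, identically distributed (i.i.d.) rewards, logarithmic growth of the regret is unavoidable \cite{LaiRobbins} and is achieved by UCB policies \cite{Auer}. The standard short analysis \cite[Theorem 2.1]{Bubeck} re-indexes the rewards of each option by sample number, separates three events, and takes union bounds over the sample sizes of two options. The recent analysis in \cite{Krishnamurthy} also treats i.i.d.\ rewards, and takes a uniform concentration inequality as its hypothesis.

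In decentralized multi agent multi armed bandit (D-MAMAB) problems the agents exchange either estimates \cite{Landgren,MartinezRubio} or instantaneous rewards \cite{Madhushani,PM}. Pankayaraj, Maithripala and Berg \cite{PMB} added motion constraints to the second model. With adaptive sampling and non-stationary rewards the observations of an option are no longer i.i.d. The proof in \cite{PMB}, like those in \cite{Madhushani,PM}, handles the random sample size by the method of Garivier and Moulines \cite{GarivierMoulines}. That method builds an exponential supermartingale, cuts the range of the sample size into geometric slices of ratio $1+\eta$, tunes the supermartingale to each slice, and bounds the loss within a slice. The number of slices produces the constant $\vartheta=1/\log(1+\eta)$ in the regret bound. We know of no other proof of the theorem of \cite{PMB}.

In this paper we show that only the first of those steps is needed. Markov's inequality, applied to the supermartingale at a fixed time, controls a fixed error level for all sample sizes above a threshold. One application therefore handles the suboptimal option, and one application per sample size handles the optimal option. The factor $\sqrt{1+\eta}$, which \cite{PMB} puts in the exploration term to absorb the loss within a slice, pays for this union bound instead. Even the constant survives, because
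\begin{align*}
\frac{1}{\sqrt{1+\eta}-1}\leq\frac{2}{\log(1+\eta)}.
\end{align*}
The proof uses no peeling, stopping time or maximal inequality. Compared with the i.i.d.\ proof in \cite{Bubeck}, it also drops the re-indexing and one of the two union bounds.

The ingredients are classical. The counting argument and the union bound come from \cite{Auer,Bubeck}, and \cite{Garivier} compares the union bound with peeling. Testing the suboptimal option against one fixed level appears in \cite[Chapters 7--8]{Lattimore}. Lemma \ref{lem:tail} is a standard martingale ratio bound of the kind found in \cite{delaPena}. Our contribution is to show that these suffice for the bound of \cite{PMB} with its exact constants, and to correct the intermediate inequality of that theorem, which cannot be proved as printed.

Section \ref{sec:problem} describes the problem and states the tail bound. Section \ref{sec:policy} recalls the policy and states the regret bounds. Section \ref{sec:example} gives the counterexample. The complete proofs are in the appendix.

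\section{The Constrained Decentralized Bandit Problem}\label{sec:problem}

We keep the notation of \cite{PMB}. The options form the vertex set $\mathcal{V}^o$ of a graph. At time $t\geq1$ option $i$ pays the reward $X_i^t$, whose mean is $\mu_i^t$. Agent $k$ stands at a vertex $n_k^t$ and makes a selection $\varphi_k^t\in\{n_k^t,\varnothing\}$. It then learns the selections and rewards, at time $t$, of the agents in a set $\mathcal{N}_k^t$ that contains $k$.

These choices precede the rewards of time $t$. Accordingly, let $\{\mathcal{F}^t\}$ be a filtration such that $\mathcal{F}^{t-1}$ contains the initial data, all rewards before time $t$, and every $(n_k^t,\varphi_k^t,\mathcal{N}_k^t)$. Nothing else is required of the sets $\mathcal{N}_k^t$, and in this sense the communication process is \emph{arbitrary}.

For $t\geq1$ let $\epsilon_{ik}^t$ be the indicator that some agent in $\mathcal{N}_k^t$ selects $i$. An agent either starts with no data ($N_0=0$) or counts a prior value $\bar{x}_{ik}$ as one observation of each option ($N_0=1$). Writing $\epsilon_{ik}^0=N_0$, and $X_i^0=\bar{x}_{ik}$ for the agent under consideration, its counts and estimates are
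\begin{align*}
N_{ik}(t)\triangleq\sum_{\nu=0}^t\epsilon_{ik}^\nu,\qquad
\widehat{X}_{ik}^t\triangleq\frac{1}{N_{ik}(t)}\sum_{\nu=0}^t\epsilon_{ik}^\nu X_i^\nu\quad\text{when }N_{ik}(t)\geq1.
\end{align*}
The number of its own selections of $i$, and its self regret relative to the optimal option $i_*$, are
\begin{align*}
N^s_{ik}(T)\triangleq\sum_{t=1}^T\mathbb{I}_{\{\varphi_k^t=i\}},\qquad
R^s_{ik}(T)\triangleq\mathbb{E}\left(\sum_{t=1}^T(X_{i_*}^t-X_i^t)\,\mathbb{I}_{\{\varphi_k^t=i\}}\right).
\end{align*}

\begin{assumption}\label{as:main}\mbox{}
\begin{description}
\item[(a)] The graph of options is finite, connected and undirected. Its distance function is $d$ and its diameter is $\bar{\tau}$.
\item[(b)] There are $\Delta,\bar{\Delta}>0$ with $\Delta\leq\mu_{i_*}^\nu-\mu_i^t\leq\bar{\Delta}$ for all $i\neq i_*$ and $\nu,t\geq1$. We may therefore fix a number $m$ such that $\mu_{i_*}^t\geq m$ and $\mu_i^t\leq m-\Delta$ for all $i\neq i_*$ and $t\geq1$.
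\item[(c)] There is a $\sigma>0$ such that, for all options $i$, all $t\geq1$ and all real $\lambda$,
\begin{align*}
\mathbb{E}\left(e^{\lambda(X_i^t-\mu_i^t)}\,\middle|\,\mathcal{F}^{t-1}\right)\leq e^{\lambda^2\sigma^2/8}.
\end{align*}
\item[(d)] If prior values are used, then $\mathbb{E}(e^{\lambda Z})\leq e^{\lambda^2\sigma^2/8}$ for all $\lambda\geq0$, both for $Z=m-\bar{x}_{i_*k}$ and for $Z=\bar{x}_{ik}-(m-\Delta)$, $i\neq i_*$.
\end{description}
\end{assumption}

\begin{remark}
Conditions (c) and (d) spell out what the proof in \cite{PMB} uses. That paper displays (c) without conditioning and for $\lambda>0$, but it applies the inequality of \cite{GarivierMoulines}, which concerns rewards independent of the past, to both tails. Without conditioning, a reward could be drawn once and then repeated forever, and the bound on $\mathbb{E}(N^s_{ik}(T))$ would fail.

The sums displayed in \cite{PMB} correspond to $N_0=0$ and its initialization to $N_0=1$, so we treat both. Its proof takes the centers of the estimates to be $\Delta$ apart, which tacitly restricts the priors. Condition (d) holds if $\bar{x}_{i_*k}\geq m$ and $\bar{x}_{ik}\leq m-\Delta$, and also if each prior is one sample of its option. Some restriction is necessary, since a lone agent with a low enough $\bar{x}_{i_*k}$ ignores $i_*$ up to any given horizon. Remark \ref{rem:prior} covers all bounded priors.
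\end{remark}

We measure each estimate against a fixed level, so that the varying means need not be tracked. Put
\begin{align*}
D_{i_*k}^t\triangleq m-\widehat{X}_{i_*k}^t,\qquad
D_{ik}^t\triangleq\widehat{X}_{ik}^t-(m-\Delta)\quad(i\neq i_*).
\end{align*}
The following is the only tail bound that we need.

\begin{lemma}\label{lem:tail}
Under assumption \ref{as:main}, for every option $r$, agent $k$, time $t$, integer $n\geq1$ and $x>0$,
\begin{align*}
\mathcal{P}\left(N_{rk}(t)\geq n\ \ \&\ \ D_{rk}^t\geq x\right)\leq e^{-2nx^2/\sigma^2}.
\end{align*}
\end{lemma}

\section{UCB Based Decentralized Policy}\label{sec:policy}

\subsection{Motion and Option Selection}

Fix $\alpha,\eta>0$ and write $c\triangleq1+\alpha\bar{\tau}$. Each agent has a deterministic exploration function $\Psi_k$ with
\begin{align}
0\leq\Psi_k(t)\leq\Psi(t)\quad(t\geq0),\qquad
\Psi_k(t)\geq\sigma^2\sqrt{1+\eta}\,\log\left(t\sqrt{\log t}\right)\quad(t\geq2).\label{eq:Psi}
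\end{align}
The common upper bound $\Psi$ is nondecreasing, as is implicit in \cite{PMB}. The index of option $i$ is
\begin{align*}
Q_{ik}^t\triangleq\widehat{X}_{ik}^t+\sqrt{\frac{c}{1+\alpha\,d(n_k^t,i)}\,\frac{\Psi_k(t)}{N_{ik}(t)}},
\end{align*}
with $Q_{ik}^t=+\infty$ if $N_{ik}(t)=0$.

\begin{definition}\label{def:policy}
Under the policy of \cite{PMB}, agent $k$ takes as its target an option with the largest index $Q_{ik}^t$, breaking ties at random. At time $t+1$ it moves one edge along a shortest path to the target, or stays if it is already there. It selects the target if it now stands on it, and selects nothing otherwise.
\end{definition}

We use only one consequence of this definition. Suppose that $\varphi_k^{t+1}=i\neq i_*$ and $N_{ik}(t)\geq1$. Then $Q_{i_*k}^t\leq Q_{ik}^t<\infty$, so $N_{i_*k}(t)\geq1$. The distance factor in the index lies in $[1,c]$, and hence
\begin{align}
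D_{ik}^t+D_{i_*k}^t=\Delta+\widehat{X}_{ik}^t-\widehat{X}_{i_*k}^t
\geq\Delta-\sqrt{\frac{c\,\Psi_k(t)}{N_{ik}(t)}}+\sqrt{\frac{\Psi_k(t)}{N_{i_*k}(t)}}.\label{eq:basic}
\end{align}

\subsection{Regret Analysis}

Define
\begin{align*}
l(t)\triangleq\ceil*{\frac{4(1+\alpha\bar{\tau})}{\Delta^2}\,\Psi(t)},\qquad
\vartheta\triangleq\frac{1}{\log(1+\eta)}.
\end{align*}
Once a suboptimal option has been observed $l(t)$ times, (\ref{eq:basic}) shows that a further selection requires one of $t+2$ events of the form treated in lemma \ref{lem:tail}.

\begin{lemma}\label{lem:late}
Let assumption \ref{as:main} and (\ref{eq:Psi}) hold. Under the policy of definition \ref{def:policy}, for all $i\neq i_*$ and $t\geq2$,
\begin{align*}
\mathcal{P}\left(\varphi_k^{t+1}=i\ \ \&\ \ N_{ik}(t)\geq l(t)\right)\leq(t+2)\,e^{-2\Psi_k(t)/\sigma^2}.
\end{align*}
\end{lemma}

Summing over $t$ gives the main result.

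\begin{theorem}\label{thm:main}
Let assumption \ref{as:main} and (\ref{eq:Psi}) hold with $\alpha,\eta>0$. For an arbitrary communication process, the policy of definition \ref{def:policy} satisfies
\begin{align}
R^s_{ik}(T)\leq\bar{\Delta}\,\mathbb{E}\left(N^s_{ik}(T)\right)
\leq\bar{\Delta}\left(4\vartheta+\ceil*{\frac{4(1+\alpha\bar{\tau})}{\Delta^2}\,\Psi(T)}\right)\label{eq:main}
\end{align}
for every agent $k$, every $i\neq i_*$ and every $T\geq2$. Moreover
\begin{align}
\mathbb{E}\left(N^s_{ik}(T)\right)\leq2\left(1-\tilde{f}_{ik}(T)\right)+4\vartheta+\tilde{f}_{ik}(T)\,l(T),\label{eq:refined}
\end{align}
where, with $0/0$ read as $1$,
\begin{align}
\tilde{f}_{ik}(T)\triangleq
\frac{\mathbb{E}\left(\sum_{t=2}^T\mathbb{I}_{\{\varphi_k^t=i\ \&\ N_{ik}(t-1)\leq l(t-1)\}}\right)}
{\mathbb{E}\left(\sum_{t=2}^T\mathbb{I}_{\{\varphi_k^t=i\ \&\ N_0+N^s_{ik}(t-1)\leq l(t-1)\}}\right)}\leq1.\label{eq:ftilde}
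\end{align}
Without communication $\tilde{f}_{ik}(T)=1$.
\end{theorem}

\begin{remark}
Inequality (\ref{eq:main}) is the regret bound of \cite[Theorem 1]{PMB}. When $l(T)\geq2$ our proof gives it with $2\vartheta$ in place of $4\vartheta$, and the right side of (\ref{eq:refined}) is at most $4\vartheta+l(T)$. The intermediate bound printed in \cite{PMB} is (\ref{eq:refined}) with the factor
\begin{align}
f_{ik}(T)\triangleq
\frac{\mathbb{E}\left(\sum_{t=2}^T\mathbb{I}_{\{N_{ik}(t-1)\leq l(t-1)\}}\right)}
{\mathbb{E}\left(\sum_{t=2}^T\mathbb{I}_{\{N^s_{ik}(t-1)\leq l(t-1)\}}\right)}.\label{eq:f}
\end{align}
Its derivation needs the denominator to be at most $l(T-1)-2$. That denominator counts time steps and can equal $T-1$, and section \ref{sec:example} shows that the bound itself fails. The condition $\varphi_k^t=i$ inserted in (\ref{eq:ftilde}) already occurs in the numerator of the factor used in \cite{PM}. As in \cite{PMB}, communication lowers the factor in the sense that, for given selections of agent $k$, received observations can only remove terms from the numerator. We claim no ordering between two different protocols.
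\end{remark}

\begin{remark}\label{rem:prior}
Suppose that (d) holds only with an extra factor $K\geq1$ on its right side. Then lemma \ref{lem:tail} acquires the factor $K$, and the same proof gives the theorem with $K\vartheta$ in place of $\vartheta$. This covers every bounded prior, since $Z\leq z$ allows $K=e^{2z^2/\sigma^2}$.
\end{remark}

\section{A Counterexample}\label{sec:example}

We show that (\ref{eq:refined}) is false with $f_{ik}$ in place of $\tilde{f}_{ik}$, for either value of $N_0$. Take two adjacent options $i_*$ and $i$ with constant rewards $1$ and $0$. If priors are used, let them equal these rewards. Put
\begin{align*}
\Delta=\bar{\Delta}=\alpha=1,\qquad\sigma=0.01,\qquad\eta=e^8-1,\qquad T=10^6,
\end{align*}
so that $c=2$ and $4\vartheta=1/2$. There are $50$ agents. Agent $1$ always listens to all of them, and the others listen only to themselves. For $t\leq T$ let
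\begin{align*}
\Psi(t)=16,\qquad
\Psi_j(t)=\begin{cases}1/4,&t<40j,\\16,&t\geq40j,\end{cases}
\end{align*}
and for $t>T$ let all these functions equal $16\log t$. The lower bound in (\ref{eq:Psi}) stays below $0.1$ up to time $T$, and all the hypotheses hold. Also $l(t)=128$ for $t\leq T$.

On this graph every agent selects an option at every step, and all counts are positive from time $2$ on. If $t<40j$ and $N_{ij}(t)\geq1$, then $Q_{ij}^t\leq\sqrt{1/2}<Q_{i_*j}^t$. So agent $j$ does not select $i$ at times $3,\dots,40j$, nor at times $1,2$ if $N_0=1$. It follows that $N_{ij}(40j)\leq2$, and that agent $j$ receives no sample of $i$ from another agent during the window $40j+1,\dots,40j+40$.

Agent $j$ selects $i$ at least three times in this window. Otherwise, for $t=40j+37$, $40j+38$ and $40j+39$, we would have $N_{ij}(t)\leq4$ and $N_{i_*j}(t)\geq35$. Then
\begin{align*}
Q_{i_*j}^t\leq1+\sqrt{32/35}<2\leq Q_{ij}^t,
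\end{align*}
so the last three selections in the window would all be $i$, a contradiction.

The windows are disjoint, so $N_{i1}(t)\geq150>128$ for $t\geq2040$. Agent $1$ selects $i$ only when its index exceeds $1$, which up to time $T$ requires $N_{i1}(t)<32$. Hence $N^s_{i1}(T)\leq32$, and the denominator of (\ref{eq:f}) is $T-1$. Therefore $f_{i1}(T)\leq2039/(T-1)<0.0021$, and
\begin{align*}
2\left(1-f_{i1}(T)\right)+4\vartheta+f_{i1}(T)\,l(T)<2+0.5+0.27<3\leq\mathbb{E}\left(N^s_{i1}(T)\right).
\end{align*}

\section{Conclusion}

The logarithmic self regret bound of \cite{PMB} follows, with its stated constants, from Markov's inequality and a union bound over the sample size of the optimal option. The motion of the agents enters only through (\ref{eq:basic}). The communication protocol matters only in that an agent sees its own rewards and that neighbors are chosen before rewards are drawn. The refinement by a communication factor fails as originally printed and holds when the factor counts selections.

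\begin{appendix}

\subsection{Logarithmic Regret Bounds}

\begin{proofoflemma}
Let $Z^\nu=m-X_r^\nu$ if $r=i_*$, and $Z^\nu=X_r^\nu-(m-\Delta)$ otherwise. With $\lambda=4x/\sigma^2$ put
\begin{align*}
W\triangleq\prod_{\nu=0}^t\exp\left(\epsilon_{rk}^\nu\left(\lambda Z^\nu-\lambda^2\sigma^2/8\right)\right).
\end{align*}
For $\nu\geq1$ the indicator $\epsilon_{rk}^\nu$ is $\mathcal{F}^{\nu-1}$ measurable, so by (b) and (c) the factor with index $\nu$ has conditional mean at most $1$ given $\mathcal{F}^{\nu-1}$. The factor with index $0$ has mean at most $1$ by (d). Hence $\mathbb{E}(W)\leq1$. On the event in the lemma,
\begin{align*}
W=\exp\left(N_{rk}(t)\left(\lambda D_{rk}^t-\lambda^2\sigma^2/8\right)\right)\geq e^{2nx^2/\sigma^2},
\end{align*}
and Markov's inequality gives the claim. \hfill$\square$
\end{proofoflemma}

\begin{proofoflemma}
On the event in the lemma, (\ref{eq:basic}) gives $D_{ik}^t+D_{i_*k}^t\geq\Delta/2+\sqrt{\Psi_k(t)/N_{i_*k}(t)}$, where $1\leq N_{i_*k}(t)\leq t+1$. So one of the $t+2$ events
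\begin{align*}
\left\{N_{ik}(t)\geq l(t)\ \ \&\ \ D_{ik}^t\geq\Delta/2\right\},\qquad
\left\{N_{i_*k}(t)\geq n\ \ \&\ \ D_{i_*k}^t\geq\sqrt{\Psi_k(t)/n}\right\}\quad(1\leq n\leq t+1)
\end{align*}
occurs. Since $l(t)\Delta^2/4\geq\Psi_k(t)$, lemma \ref{lem:tail} bounds the probability of each by $e^{-2\Psi_k(t)/\sigma^2}$. \hfill$\square$
\end{proofoflemma}

\begin{proofoftheorem}
We prove (\ref{eq:main}) here and deduce the remaining claims in the next subsection. By Jensen's inequality and $\lambda\to0^{\pm}$, condition (c) gives $\mathbb{E}(X_r^t\,|\,\mathcal{F}^{t-1})=\mu_r^t$. As $\varphi_k^t$ is $\mathcal{F}^{t-1}$ measurable, the first inequality of (\ref{eq:main}) follows from (b).

Call a selection of $i$ by agent $k$ at time $t+1\leq T$ \emph{late} if $t\geq2$ and $N_{ik}(t)\geq l(t)$. Put $b=\sqrt{1+\eta}-1$. By lemma \ref{lem:late} and (\ref{eq:Psi}), the expected number of late selections is at most
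\begin{align}
\sum_{t\geq2}\frac{t+2}{(t^2\log t)^{1+b}}
\leq4e^{-1-b}+\frac53\int_2^\infty\frac{ds}{s^{1+2b}}
\leq\frac{e^{-b}}{b}\left(\frac{3b}{2}+\frac56\right)
\leq\frac1b\leq\frac{1}{\log(1+b)}=2\vartheta.\label{eq:series}
\end{align}
The first step uses $4\log2>e$ for $t=2$, and $\log t>1$ and $t+2\leq5t/3$ for $t\geq3$. The integral equals $4^{-b}/(2b)$. The third step uses $e^b\geq1+b+b^2/2\geq3b/2+5/6$.

If $l(T)\geq2$, every selection of $i$ after the first $l(T)$ is late, because $N_{ik}(t)\geq N^s_{ik}(t)$ and $l$ is nondecreasing. Thus $\mathbb{E}(N^s_{ik}(T))\leq l(T)+2\vartheta$, which gives (\ref{eq:main}).

In the remaining case $l(T)=1$ we have $\Delta\geq2a\sqrt{c}$, where $a=\sqrt{\Psi(T)}$. Every selection after the first is late, except the one at time $2$ on the event $\{\varphi_k^1=\varphi_k^2=i\}$. On this event $1\leq N_{i_*k}(1)\leq N_{ik}(1)$, so (\ref{eq:basic}) gives $D_{ik}^1+D_{i_*k}^1\geq\Delta-(\sqrt{c}-1)a\geq2a$. By lemma \ref{lem:tail} with $n=1$ and $x=a$, the event has probability at most $2e^{-2\Psi(T)/\sigma^2}$. Since $\Psi(T)\geq\Psi_k(2)$, this is less than the first term of the series in (\ref{eq:series}), and so less than $2\vartheta$. Hence $\mathbb{E}(N^s_{ik}(T))\leq1+4\vartheta$. \hfill$\square$
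\end{proofoftheorem}

\subsection{The Communication Factor}

Let $A$ and $B$ be the numerator and denominator in (\ref{eq:ftilde}), and write $\tilde{f}=\tilde{f}_{ik}(T)$ and $M=\mathbb{E}(N^s_{ik}(T))$. We have $N_{ik}(t)\geq N_0+N^s_{ik}(t)$, with equality when there is no communication. So every selection counted in $A$ is counted in $B$. This gives $\tilde{f}\leq1$, with equality when there is no communication.

If $l(T)\leq2$, then (\ref{eq:refined}) follows from (\ref{eq:main}). Suppose that $l(T)\geq3$. Let $p$ be the expected number of selections of $i$ at times $1$ and $2$ that are not counted in $B$. Let $q$ be the probability that a selection of $i$ at time $2$ occurs and is counted in $B$ but not in $A$. Then $p+q\leq2$.

On the event defining $q$ we have $N_{ik}(t)\geq N^s_{ik}(t)+1$ for all $t\geq1$, so every selection after the first $l(T)-1$ is already late. By (\ref{eq:series}) it follows that $M\leq l(T)-q+2\vartheta$, and hence
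\begin{align*}
B\leq M-p\leq l(T)-(p+q)+2\vartheta.
\end{align*}
Every selection after time $2$ is either counted in $A$ or late. Since $A=\tilde{f}B$, we conclude that
\begin{align*}
M\leq p+q+\tilde{f}B+2\vartheta\leq(1-\tilde{f})(p+q)+\tilde{f}\,l(T)+4\vartheta,
\end{align*}
which gives (\ref{eq:refined}). \hfill$\square$

\end{appendix}
\end{document}
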